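# Dependence as a Second Selection Bias: Biased Density Estimation for Absolutely Regular Sequences with a Known Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary, absolutely regular sample whose marginal density is biased by a weight $w$. The variances of sums are assumed to be bounded in terms of a known function $\Lambda$. For squared loss in a Hilbert space, we show that every estimator designed for independent data with weight $w/\Lambda$ can be matched, outside an event of small probability, with a constant multiple of its sample size. No smoothness, Markov property or particular mixing rate is required. For mixing coefficients of order $1/m$ and $\Lambda$ of bounded mean, the two models have the same minimax risk over every bounded class, up to constants in the risk and the sample size and an additive term of order $(\ln n)^2/n$. Strong mixing does not suffice: at rate $\exp(-cm^\theta)$ with $\theta<1$, it can cost a power of $n$.

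## 1. Introduction

A biased sample consists of observations $Z_1,\dots,Z_n$ with marginal density
$$g=\mu^{-1}wf,\qquad \mu=\int wf, \tag{1.1}$$
where $w>0$ is known and the density $f$ is the object of interest. See [2, 3] for independent observations. Chesneau [1] treated exponentially strongly mixing observations with exponent $\theta$. For $w$ bounded above and below, he obtained by wavelet thresholding a mean integrated squared error (MISE) of order $((\ln n)^{1+1/\theta}/n)^{2s/(2s+1)}$ over Besov balls. This raises a general question: how much independent data is a biased, dependent sample worth?

Independent rates are known to persist under mixing for particular procedures, such as projection, thresholding and model selection [4–7], and empirical risk minimization under entropy or moment conditions [8, 9]. The standard argument that applies to every procedure is to keep one observation in $m$; see [10], and [11] for a recent use. For $N$ retained observations it costs $(N-1)\beta_m$ in total variation. It thus gives $N\asymp n/(\ln n)^{1/\theta}$ under exponential mixing, $N\asymp n^{a/(a+1)}$ when $\beta_m\asymp m^{-a}$, and only a power of $\ln n$ under logarithmic mixing.

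We prove that $N\asymp n$ is achievable in all these cases, for squared Hilbert loss and under the variance bound (2.2). One small coefficient $\beta_\ell$ is enough for a guarantee in probability. The independent sample that is matched has weight $w/\Lambda$, so dependence acts as a second selection bias. A lower bound shows that this extra bias is unavoidable. We also show that the corresponding statement for strong mixing is false, even under all the model assumptions of [1].

The idea is that the term of degree $k$ in the Hoeffding decomposition of an estimator involves only $k$ observations at a time. We construct one signed measure on subsamples whose $k$-point marginal, for every $k$, is a combination of averages over separated blocks of length of order $n/k$. The estimator takes exponential time to compute and the constants are very large, so the results concern what is statistically possible.

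Several ingredients are classical: the Hoeffding decomposition [12], signed designs [13], and extrapolation as in the generalized jackknife [14]. Our selection rule is related to resilience in robust statistics [15]. The lower bound uses a Markov chain of the type studied by Doukhan, Massart and Rio [16].

Section 2 states the assumptions and Section 3 introduces the blocks and designs. The estimators are built in Section 4. Section 5 contains the results and Section 6 their proofs.

## 2. Assumptions on the Model

The sequence $(Z_i)_{i\in\mathbb Z}$ is strictly stationary with values in a standard Borel space $E$, for instance $[0,1]$. Its marginal law is denoted by $G$. For $m\ge1$, let $Z^-=(Z_i)_{i\le0}$ and $Z^+=(Z_i)_{i\ge m}$, and set
$$\beta_m=\sup_A\big|\mathbb P_{(Z^-,Z^+)}(A)-(\mathbb P_{Z^-}\otimes\mathbb P_{Z^+})(A)\big|. \tag{2.1}$$
The sequence is absolutely regular if $\beta_m\to0$. Many GARCH models have this property [17]. Restricting the supremum to rectangles gives the strong mixing coefficient $a_m\le\beta_m$.

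We assume that there is a measurable function $\Lambda:E\to[1,\infty)$, known up to a constant factor, such that
$$\mathbb V\Big(\sum_{i\in I}h(Z_i)\Big)\le |I|\int h^2\Lambda\,dG \tag{2.2}$$
for every finite $I\subset\mathbb Z$ and every bounded measurable $h$. This condition involves only the laws of the pairs $(Z_0,Z_m)$. It holds in the following cases.

1. If the maximal correlations $\rho_m$ of $(Z_0,Z_m)$ are summable, take $\Lambda=1+2\sum_m\rho_m$.
2. Suppose, as in [1], that $E=[0,1]$ and $|g_{(Z_0,Z_m)}-g\otimes g|\le C$. If $g\ge c>0$, the Cauchy–Schwarz inequality gives $\rho_m\le(2C\beta_m)^{1/2}/c$. Case 1 then applies whenever $\sum_m\beta_m^{1/2}<\infty$.
3. Let $d_m(x)$ be the total variation distance between $G$ and the law of $Z_m$ given $Z_0=x$. As in Viennet [4], $|\operatorname{Cov}(h(Z_0),h(Z_m))|\le\int h^2(d_m+d_{-m})\,dG$. Any known majorant of $1+2\sum_{m\ne0}d_m$ can therefore serve as $\Lambda$. Here $\Lambda(x)$ measures the time needed to forget a visit to $x$.

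We put
$$p=\int\frac{dG}{\Lambda},\qquad dQ=\frac{dG}{p\Lambda}. \tag{2.3}$$
Under (1.1), $Q$ has density proportional to $(w/\Lambda)f$.

## 3. Blocks and Signed Designs

Let $N$ and $q$ be powers of two with $32N\le n$ and $1\le q\le8N$. Set
$$\ell=\lfloor n/(32N)\rfloor,\qquad 2^J=8N,\qquad k_j=2^{j-3}\quad(3\le j\le J).$$
In $\{1,\dots,n\}$, place $8N$ intervals of length $\ell$, called *leaves*, with gaps of length at least $\ell$. Number them from left to right. Group them into $q$ consecutive *sections* of equal size, with gaps of length at least $\lfloor n/(2q)\rfloor$ between sections. This takes at most $16N\ell+n/2\le n$ indices.

The *blocks* of level $j$ are the $2^j$ consecutive groups of $2^{J-j}$ leaves. A block of level $j<J$ has two children. We write $I_b$ for the set of times in the leaves of $b$, so that $|I_b|=\ell N/k_j$.

Let $B$ be a set of at most $N$ leaves.

- A block is *$B$-clean* if at most half of its leaves are in $B$. At each level, at least three quarters of the blocks are clean. A clean block of level $j<J$ has a clean child.
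- A set of blocks of one level is *$B$-separated* if a $B$-clean block of that level lies strictly between any two of its members.

Let $j\ge4$ and let $K$ be a $B$-separated set of $k=k_{j-1}$ blocks of level $j$. Since $2^j=16k$, at least $11k$ clean blocks lie outside $K$. The members of $K$ divide them into $k+1$ runs, possibly empty. In each run, mark the blocks of even rank other than the last block. This marks at least $(11k-2(k+1))/2\ge2k$ blocks. Let $V$ consist of the first $2k$ of them. Every marked block has an unmarked clean block on each side in its run, so $K\cup V$ is $B$-separated.

For $S\subset K\cup V$ with $|S|=2k$ and $|S\cap K|=i$, define
$$L_B(K,S)=(-1)^{k-i}\binom{2k-i-1}{k-i}\Big/\binom ki. \tag{3.1}$$
Set $L_B(K,S)=0$ for all other $S$. Kernels act on signed measures by $(\nu L_B)(S)=\sum_K\nu(K)L_B(K,S)$.

## 4. Estimators

Let $H$ be a separable Hilbert space and let $\varphi:E^N\to H$ be any measurable estimator. We write $\mathbb E_Q$ for expectation under $Q^{\otimes N}$. We first average $\varphi$ over permutations of its arguments, which preserves its mean and does not increase its variance.

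For each block $b$, we form the weighted empirical measure of Cox [2]:
$$W_b=\sum_{i\in I_b}\frac1{\Lambda(Z_i)},\qquad \widehat Q_b=\frac1{W_b}\sum_{i\in I_b}\frac{\delta_{Z_i}}{\Lambda(Z_i)}.$$
For a symmetric function $h$ of $|K|$ variables, put $h[K]=\int h\,d\bigotimes_{b\in K}\widehat Q_b$.

Let $R$ be the Markov kernel that replaces each $b\in K$, independently, by one of its children $b'$, chosen with probability $W_{b'}/W_b$. It maps $B$-separated sets to $B$-separated sets, because clean blocks have clean children. By multilinearity,
$$\sum_{K'}R(K,K')h[K']=h[K]. \tag{4.1}$$

Let $\nu_3^B$ be the unit mass at $\{b\}$, where $b$ is the first $B$-clean block of level 3. Define
$$\nu_j^B=\nu_{j-1}^BRL_B\quad(4\le j\le J),\qquad \widehat\varphi_B=\sum_S\nu_J^B(S)\,\varphi[S]. \tag{4.2}$$
Thus $\nu_j^B$ is carried by $B$-separated sets of $k_j$ blocks of level $j$.

Finally, among the sets with $|B|\le N/2$, let $\widehat B$ be the first minimizer, in a fixed order, of
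$$d(B)=\max\big\{\|\widehat\varphi_{B'}-\widehat\varphi_B\|:\ B'\supseteq B,\ |B'|\le N\big\}.$$
Our estimator is
$$\widehat\varphi=\widehat\varphi_{\widehat B}. \tag{4.3}$$
It depends only on the data, $\varphi$, $n$, $q$ and $\Lambda$. It is unchanged when $\Lambda$ is multiplied by a constant.

## 5. Results

**Theorem 5.1 (transfer of an arbitrary estimator).** *There is an absolute constant $C_0$ with the following property. Assume (2.2) and $p\ell\ge C_0$, and set $\varepsilon=2\beta_\ell+4/(p\ell)$. Then there is an event $\Omega$, not depending on $\varphi$, with*
$$\mathbb P(\Omega^c)\le2(q-1)\beta_{\lfloor n/(2q)\rfloor}+2\min\big\{16\varepsilon,(16e\varepsilon)^{q/16}\big\}, \tag{5.1}$$
*such that, whenever $\mathbb E_Q\|\varphi\|^2<\infty$,*
$$\mathbb E\big(\|\widehat\varphi-\mathbb E_Q\varphi\|^2\,\mathbb I_\Omega\big)\le\frac{C_0}{p\ell}\,\mathbb E_Q\|\varphi-\mathbb E_Q\varphi\|^2. \tag{5.2}$$
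*In particular, for every $\vartheta\in H$,*
$$\mathbb E\big(\|\widehat\varphi-\vartheta\|^2\,\mathbb I_\Omega\big)\le2\,\mathbb E_Q\|\varphi-\vartheta\|^2. \tag{5.3}$$

For $q=1$, the only mixing coefficient involved is $\beta_\ell$. So if $\beta_t$ is below a small absolute constant, then $O((t+1/p)N)$ dependent observations do the work of $N$ independent ones, on an event of probability at least $0.99$. The theorem covers the MISE, Hellinger loss, real functionals and tests.

**Corollary 5.2 (no loss in the rate).** *Assume (2.2), $p\ge p_0>0$ and $\beta_m\le b_m$, where $p_0$ and $b_m\downarrow0$ are known. There is $c>0$ such that, for large $n$, one can choose $N\in[cn,2cn]$ and $q$, depending only on $n$, $p_0$ and $(b_m)$, with the following properties.*

1. *Inequality (5.3) holds and $\mathbb P(\Omega^c)\to0$, however slowly $b_m$ decreases.*
2. *If $b_m=O(m^{-a})$ with $a>0$ and $\|\vartheta\|\le D$, then the projection $\widetilde\varphi$ of $\widehat\varphi$ on the ball of radius $D$ satisfies*
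$$\mathbb E\|\widetilde\varphi-\vartheta\|^2\le2\,\mathbb E_Q\|\varphi-\vartheta\|^2+CD^2\Big(\frac1n+\frac{(\ln n)^{a+1}}{n^a}\Big). \tag{5.4}$$

These bounds hold for each $f$ separately, so adaptive rates and oracle inequalities are transferred too.

For example, suppose that $w$ is bounded above and below and that (2.2) holds with a constant $\tau$. Then it also holds with $\Lambda=\tau w/\inf w$, for which $Q$ has density $f$. Every estimator for direct, independent data can then be transferred. Hard thresholding [18] keeps its rate $(\ln n/n)^{2s/(2s+1)}$ as soon as $\beta_m=O(1/m)$.

The next result shows that $w/\Lambda$ is the right weight. Let $\mathcal F$ be any set of densities with $\int wf<\infty$, and let $\vartheta:\mathcal F\to H$ be bounded. The MISE corresponds to $\vartheta(f)=f\in\mathbb L^2$. Let $\mathcal R_N^{\rm ind}(v)$ be the minimax quadratic risk for $\vartheta(f)$ from $N$ independent observations with density proportional to $vf$.

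**Theorem 5.3 (equivalence of minimax risks).** *Let $\Lambda\ge1$ satisfy $\int\Lambda g\le\bar\Lambda$ for all $f\in\mathcal F$, and let $A\ge300\bar\Lambda$. Let $\mathcal R_n^{\rm dep}$ be the minimax risk over all $f\in\mathcal F$ and all stationary sequences with marginal (1.1) that satisfy $\beta_m\le A/m$ and (2.2) with $A\Lambda$ in place of $\Lambda$. There are $c,C>0$ such that, for large $n$,*
$$\frac1{\bar\Lambda}\,\mathcal R_n^{\rm ind}\Big(\frac w\Lambda\Big)\ \le\ \mathcal R_n^{\rm dep}\ \le\ 2\,\mathcal R_{\lfloor cn\rfloor}^{\rm ind}\Big(\frac w\Lambda\Big)+C\frac{(\ln n)^2}{n}. \tag{5.5}$$

No lower bound on $w$ is needed, so length-biased sampling is included. The function $\Lambda$ may be unbounded.

**Theorem 5.4 (strong mixing is not enough).**

1. *Let $0<\theta<1$, $s>0$ and $w\equiv1$. There is a class of densities on $[0,1]$, with values in $[1/2,3/2]$, whose minimax MISE for independent data is $O(n^{-2s/(2s+1)})$ and which has the following property. For suitable constants $\gamma,c,C,\tau$, its minimax MISE over stationary sequences with*
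$$a_m\le\gamma e^{-cm^\theta},\qquad |g_{(Z_0,Z_m)}-g\otimes g|\le C,\qquad \text{(2.2) with }\Lambda\equiv\tau$$
*is at least a positive constant times $n^{-2s\theta}$.*
2. *There are two sets of laws on $\mathbb R^{\mathbb N}$ that two independent observations distinguish without error, and for which the following holds. For every $n$ and every positive sequence $(b_m)$, every test based on $Z_1,\dots,Z_n$ has worst-case error probabilities summing to at least 1, over stationary sequences that satisfy $a_m\le b_m$ and (2.2) with $\Lambda\equiv2$.*

In part 1, the loss is a power of $n$ whenever $\theta<1/(2s+1)$. By Corollary 5.2, it disappears if the same bound is imposed on $\beta_m$. So the merely logarithmic cost found in [1] for Besov balls does not extend to general classes.

## 6. Proofs

### 6.1. Auxiliary Results

For a signed measure $\nu$ on sets of a fixed size, let $\partial_k\nu$ be its image under the kernel that selects a uniformly random subset of size $k$.

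**Lemma 6.1.** *The kernel (3.1) satisfies $\partial_kL_B(K,\cdot)=\delta_K$ and $\sum_S|L_B(K,S)|\le8^k$.*

*Proof.* There are $\binom ki\binom{2k}i$ sets $S$ with $|S\cap K|=i$. Their total weight is
$$c_i=(-1)^{k-i}\binom{2k}i\binom{2k-i-1}{k-i}=\prod_{0\le l\le k,\ l\ne i}\frac{2k-l}{i-l}.$$
These are the Lagrange weights for extrapolating from $0,\dots,k$ to $2k$. Hence $\sum_ic_i(i)_r=(2k)_r$ for $0\le r\le k$, where $(x)_r$ is the falling factorial.

If $K'$ is a uniform $k$-subset of such an $S$, the $r$th factorial moment of $|K'\cap K|$ is $(i)_r(k)_r/(2k)_r$. Under $\partial_kL_B(K,\cdot)$ this moment is therefore $(k)_r$ for all $r\le k$. So the signed law of $|K'\cap K|$ is $\delta_k$. The weight of $K'$ depends only on $|K'\cap K|$, and the first claim follows.

For the second, $|c_i|\le\binom{2k}i\binom{2k-i}{k-i}=\binom{2k}k\binom ki$. Summing over $i$ gives at most $8^k$. □

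The next lemma identifies, once and for all, the places where a sequence can be cut into independent pieces. The cost depends only on the number of cuts used.

**Lemma 6.2.** *Let $P$ be the law of $(Y_1,\dots,Y_T)$. For $\Gamma\subset\{1,\dots,T-1\}$, cut the sequence after each $t\in\Gamma$ and let $P_\Gamma$ be the product of the laws of the pieces. Suppose that $P$ is within total variation distance $\beta$ of every $P_{\{t\}}$. Then there are measurable sets $D_t$ with $P(D_t)\le2\beta$ such that, for every $\Gamma$,*
$$P\le2^{|\Gamma|}P_\Gamma\quad\text{on }\bigcap_{t\in\Gamma}D_t^c.$$

*Proof.* Write $P_I$ for the law of the coordinates in an interval $I$. For $t<u\le T$, let $D_{t,u}$ be the positive set in a Hahn decomposition of
$$P_{[1,u]}-2P_{[1,t]}\otimes P_{(t,u]}.$$
It depends only on the first $u$ coordinates. Put $D_t=\bigcup_{u>t}D_{t,u}$.

The set $D_{t,u}\setminus\bigcup_{t<v<u}D_{t,v}$ is contained in $D_{t,u}$ and depends only on the first $u$ coordinates. Its $P$-measure is thus at least twice its $P_{\{t\}}$-measure. Summing over $u$ gives
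$$P(D_t)\ge2P_{\{t\}}(D_t)\ge2P(D_t)-2\beta,$$
so $P(D_t)\le2\beta$.

Let $\Gamma=\{t_1<\dots<t_r\}$ and $t_{r+1}=T$. Outside $D_{t_i,t_{i+1}}$ we have
$$P_{[1,t_{i+1}]}\le2P_{[1,t_i]}\otimes P_{(t_i,t_{i+1}]}.$$
The sets $D_{t_l,t_{l+1}}$ with $l<i$ depend only on the first $t_i$ coordinates. We may therefore apply these inequalities successively for $i=r,\dots,1$. □

We now fix notation for the proof of Theorem 5.1. Let $P$ be the law of the observations in the leaves. Let $P^*$ be the product of the laws of the $q$ sections, with expectation $\mathbb E^*$. Variances add over independent sections, so (2.2) also holds under $P^*$.

Apply Lemma 6.2 in each section, with the leaves as coordinates and $\beta=\beta_\ell$. Set $D_t=\emptyset$ for the last leaf of a section. Taking products, for every set $\Gamma$ of leaves,
$$P^*\le2^{|\Gamma|}P^*_\Gamma\quad\text{on }\bigcap_{t\in\Gamma}D_t^c. \tag{6.1}$$

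Put $u_b=W_b/(p|I_b|)$ and $M_b=u_b\widehat Q_b$. Apply (2.2) to $1/\Lambda$ and to $h/\Lambda$, where $h$ is bounded and $\int h\,dQ=0$. This gives $\mathbb E^*u_b=1$ and
$$\mathbb E^*(u_b-1)^2\le\frac1{p|I_b|},\qquad \mathbb E^*\Big\|\int h\,dM_b\Big\|^2\le\frac1{p|I_b|}\int\|h\|^2dQ. \tag{6.2}$$
The second bound extends from real to $H$-valued $h$ by expansion in an orthonormal basis.

Define the unobserved set of bad leaves
$$B^*=\{t:\ D_t\text{ occurs or }u_t<1/2\}.$$
The event $\{t\in B^*\}$ depends only on the section containing $t$. By Lemma 6.2 and Chebyshev's inequality, its probability is at most $\varepsilon$.

Assume for now that $\varphi$ is bounded. Its Hoeffding components are
$$\varphi_k(x_1,\dots,x_k)=\int\varphi\;d\big[(\delta_{x_1}-Q)\otimes\dots\otimes(\delta_{x_k}-Q)\otimes Q^{\otimes(N-k)}\big].$$
We have $\varphi_0=\mathbb E_Q\varphi$, and $\varphi_k$ has $Q$-mean zero in each variable for $k\ge1$. Moreover [12, Section 11.4],
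$$\varphi(x)=\sum_{U\subset\{1,\dots,N\}}\varphi_{|U|}(x_U),\qquad \sum_{k=1}^N\binom Nk\|\varphi_k\|^2_{\mathbb L^2(Q^{\otimes k})}=\sigma^2, \tag{6.3}$$
where $\sigma^2=\mathbb E_Q\|\varphi-\varphi_0\|^2$. The first identity holds at every point $x$.

Let $j(k)$ be the least $j\ge3$ with $k_j\ge k$. Then $k_{j(k)}<2k$ and $2^{j(k)}<16k$. Let $\mathcal K_k$ be the family of $k$-sets of blocks of level $j(k)$, so that $|\mathcal K_k|\le2^{16k}$. For $K\in\mathcal K_k$, set
$$X_K=\Big\|\int\varphi_k\,d\bigotimes_{b\in K}M_b\Big\|\ \mathbb I_{\{K\text{ is }B^*\text{-separated}\}},$$
and let
$$\Delta=\sum_{k=1}^N2^{16k}\binom Nk\sum_{K\in\mathcal K_k}X_K.$$

**Proposition 6.3.** *If $B\supseteq B^*$ and $|B|\le N$, then $\|\widehat\varphi_B-\varphi_0\|\le\Delta$.*

*Proof.* We drop the superscript $B$. The kernel $R$ commutes with $\partial_k$, so Lemma 6.1 gives
$$\partial_k\nu_j=(\partial_k\nu_{j-1})R\qquad(k\le k_{j-1}).$$
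In particular, every $\nu_j$ has total mass one. By (6.3), followed by repeated use of (4.1),
$$\widehat\varphi_B-\varphi_0=\sum_{k=1}^N\binom Nk\sum_K\partial_k\nu_J(K)\,\varphi_k[K]
=\sum_{k=1}^N\binom Nk\sum_{K\in\mathcal K_k}\partial_k\nu_{j(k)}(K)\,\varphi_k[K]. \tag{6.4}$$
Every $K$ with nonzero weight is $B$-separated, hence $B^*$-separated. For such $K$,
$$\|\varphi_k[K]\|\le\omega(K)X_K,\qquad\text{where }\omega(K)=\prod_{b\in K}\max(1,1/u_b).$$

It remains to bound $\|\nu_j\|_\omega=\sum_S|\nu_j(S)|\omega(S)$. A $B$-clean block has $u_b\ge1/4$, since $u_b$ is the average of $u_t$ over its leaves. Thus $\|\nu_3\|_\omega\le4$.

Summing over the two children $b'$ of any block $b$,
$$\sum_{b'}\frac{u_{b'}}{2u_b}\max(1,1/u_{b'})\le\frac{2u_b+2}{2u_b}\le2\max(1,1/u_b).$$
So $R$ multiplies the norm of a measure on $k$-sets by at most $2^k$. The kernel $L_B$ introduces at most $2k$ new blocks, all clean. By Lemma 6.1, it multiplies the norm by at most $8^k4^{2k}$. Hence
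$$\|\nu_j\|_\omega\le4\cdot256^{k_3+\dots+k_{j-1}}\le256^{k_j}.$$
Passing to subsets does not increase $\omega$. Therefore $\|\partial_k\nu_{j(k)}\|_\omega\le2^{16k}$, and (6.4) gives the result. □

**Proposition 6.4.** *If $p\ell\ge2^{87}$, then $\mathbb E^*\Delta^2\le2^{87}\sigma^2/(p\ell)$.*

*Proof.* Fix $K\in\mathcal K_k$. There are at most $2^{16k}$ ways to choose one block of level $j(k)$ strictly between each pair of consecutive members of $K$. If $K$ is $B^*$-separated, one of these choices consists of $B^*$-clean blocks.

For each choice, consider the sets $\Gamma$ containing exactly one leaf from each chosen block. When all the chosen blocks are clean, a proportion at least $2^{-k}$ of these sets avoid $B^*$. Thus
$$\mathbb I_{\{K\text{ is }B^*\text{-separated}\}}\le2^k\sum_{\text{choices}}\ \operatorname*{average}_{\Gamma}\ \mathbb I_{\{\Gamma\cap B^*=\emptyset\}}.$$
Under each $P^*_\Gamma$, the blocks of $K$ are independent and have their $P^*$-marginals. Writing $\mathbb E^\otimes$ for expectation under this product law, (6.1) yields
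$$\mathbb E^*X_K^2\le2^{18k}\,\mathbb E^\otimes\Big\|\int\varphi_k\,d\bigotimes_{b\in K}M_b\Big\|^2.$$

Now apply (6.2) to one block at a time, conditionally on the others. This is allowed because $\varphi_k$ is centred in each variable. Since $|I_b|\ge\ell N/(2k)$, we get from (6.3)
$$\mathbb E^*X_K^2\le2^{18k}\Big(\frac{2k}{p\ell N}\Big)^k\binom Nk^{-1}\sigma^2.$$
Minkowski's inequality and $\binom Nk\le(eN/k)^k$ give
$$(\mathbb E^*\Delta^2)^{1/2}\le\sigma\sum_{k\ge1}2^{41k}\Big(\frac{2e}{p\ell}\Big)^{k/2}\le\sigma\sum_{k\ge1}\Big(\frac{2^{85}}{p\ell}\Big)^{k/2}\le2\sigma\Big(\frac{2^{85}}{p\ell}\Big)^{1/2}.\qquad\square$$

### 6.2. Proofs of the Main Results

**Proof of Theorem 5.1.**

*The event $\Omega$.* Cutting between sections one at a time shows that the total variation distance between $P$ and $P^*$ is at most $\delta=(q-1)\beta_{\lfloor n/(2q)\rfloor}$. A Hahn decomposition gives a set $\Omega_0$ with $P\le2P^*$ on $\Omega_0$ and $P\ge2P^*$ on its complement. It follows that $P(\Omega_0^c)\le2\delta$. Put
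$$\Omega=\Omega_0\cap\{|B^*|\le N/2\}.$$
Under $P^*$, the ratio $|B^*|/(8N)$ is the average of $q$ independent variables in $[0,1]$, each of mean at most $\varepsilon$. It exceeds $1/16$ with probability at most $16\varepsilon$ by Markov's inequality, and at most $(16e\varepsilon)^{q/16}$ by Chernoff's bound. This proves (5.1).

*The selection rule.* Let $\varphi$ be bounded. On $\Omega$, Proposition 6.3 gives $d(\widehat B)\le d(B^*)\le2\Delta$. The set $B'=\widehat B\cup B^*$ has at most $N$ elements, so
$$\|\widehat\varphi-\varphi_0\|\le\|\widehat\varphi_{\widehat B}-\widehat\varphi_{B'}\|+\|\widehat\varphi_{B'}-\varphi_0\|\le3\Delta.$$
The left side of (5.2) is therefore at most $18\,\mathbb E^*\Delta^2$. Proposition 6.4 proves (5.2) with $C_0=2^{92}$.

*Unbounded estimators.* Apply (5.2) to $\varphi\,\mathbb I_{\{\|\varphi\|\le M\}}$. For any given data, (4.3) uses only finitely many values of $\varphi$, so truncation leaves it unchanged for large $M$. Since $\Omega$ does not depend on $M$, Fatou's lemma and dominated convergence give (5.2) in general.

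Finally, the left side of (5.3) is at most $2\sigma^2+2\|\varphi_0-\vartheta\|^2=2\,\mathbb E_Q\|\varphi-\vartheta\|^2$. □

**Proof of Corollary 5.2.** Choose an integer $\ell_0$ with
$$p_0\ell_0\ge C_0,\qquad 2b_{\ell_0}+\frac4{p_0\ell_0}\le\frac1{16e^2}.$$
Let $N$ be the largest power of two not exceeding $n/(32\ell_0)$. Then $\ell\ge\ell_0$, and Theorem 5.1 gives
$$\mathbb P(\Omega^c)\le2q\,b_{\lfloor n/(2q)\rfloor}+2e^{-q/16}.$$
For part 1, let $q\to\infty$ slowly enough. For part 2, take a power of two $q\in[16\ln n,32\ln n]$. Projection does not increase the distance to $\vartheta$, and it bounds the loss on $\Omega^c$ by $4D^2$. □

**Proof of Theorem 5.3.** Define $p$ and $Q$ from $\Lambda$ by (2.3). Jensen's inequality gives $p\ge1/\bar\Lambda$. The upper bound follows from (5.4), applied with $A\Lambda$, $p_0=1/(A\bar\Lambda)$ and $a=1$.

For the lower bound, consider the Markov chain that, from $x$, jumps to a fresh draw from $Q$ with probability $1/\Lambda(x)$ and otherwise stays at $x$. Its transition operator $T$ satisfies
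$$\langle h,Th'\rangle_G=\int(1-1/\Lambda)hh'\,dG+p\int h\,dQ\int h'\,dQ.$$
So $G$ is stationary, and $T$ is self-adjoint and nonnegative on $\mathbb L^2(G)$. We check that the stationary chain belongs to the model.

*Variance bound.* Let $\bar h=h-\int h\,dG$ and $v=\sum_{m=0}^{M-1}T^m\bar h$. All covariances $\langle\bar h,T^m\bar h\rangle$ are nonnegative. Hence
$$\int\Big(v-\int v\,dQ\Big)^2\frac{dG}\Lambda=\langle v,(I-T)v\rangle=\langle v,\bar h-T^M\bar h\rangle\le\langle v,\bar h\rangle.$$
Since $\bar h$ is centred, the Cauchy–Schwarz inequality gives $\langle v,\bar h\rangle^2\le\langle v,\bar h\rangle\int\bar h^2\Lambda\,dG$. The covariances at lags $m\ge0$ therefore sum to at most $\int\bar h^2\Lambda\,dG$, and
$$\mathbb V\Big(\sum_{i\in I}h(Z_i)\Big)\le2|I|\int\bar h^2\Lambda\,dG\le8\bar\Lambda|I|\int h^2\Lambda\,dG. \tag{6.5}$$

*Mixing bound.* Start two copies independently from $G$. Drive them with the same draws from $Q$ and the same uniform variables for the decision to jump. For a stationary Markov chain, $\beta_m=\int\|T^m(x,\cdot)-G\|_{TV}\,dG(x)$. This is at most the probability that the copies have not met by time $m$.

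The set $E_0=\{\Lambda\le8\bar\Lambda\}$ has $G(E_0)\ge7/8$. By Chebyshev's inequality and the first bound in (6.5), each copy spends at least $3m/4$ of the times $0,\dots,m-1$ in $E_0$, except with probability $128\bar\Lambda/m$. When both do so, they are in $E_0$ together at least $m/2$ times. Whenever both are in $E_0$, they meet at the next step with conditional probability at least $1/(8\bar\Lambda)$. Thus
$$\beta_m\le\frac{256\bar\Lambda}m+e^{-m/(16\bar\Lambda)}\le\frac{272\bar\Lambda}m.$$

*Comparison of risks.* Since $G=p\Lambda Q\ge pQ$, the risk of any estimator under the stationary chain is at least $p$ times its risk under the chain started from $Q$. The first $n$ states of the latter can be simulated from $n$ independent draws from $Q$, without knowing $f$. Randomization does not reduce a quadratic minimax risk, so the lower bound in (5.5) follows. □

**Proof of Theorem 5.4, part 1.** Let $r_j(x)=1-2x_j$, where $x_j$ is the $j$th binary digit of $x$. Consider the class
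$$f_j=1+\eta_jr_j,\qquad \eta_j=\tfrac12(\ln(j+2))^{-s},\qquad j\ge1.$$

*Independent data.* Let $\bar r_i$ be the empirical mean of $r_i$. Let $\hat\imath$ maximize $\bar r_i$ over $i\le d$, and put $\hat f=1+\bar r_{\hat\imath}r_{\hat\imath}$. Set $\xi=\max_{i\le d}|\bar r_i-\mathbb E\bar r_i|$.

If the true index satisfies $j\le d$ and $\hat\imath\ne j$, then $\eta_j\le2\xi$. In all cases, therefore, $\|\hat f-f_j\|_2^2\le5\xi^2+\eta_d^2$. Hoeffding's inequality gives $\mathbb E\xi^2\le C\ln(2d)/n$. Taking $\ln d\asymp n^{1/(2s+1)}$ proves the upper bound.

*The dependent sequences.* We call *patches* the following functions on $\mathbb Z$, and give them intensities $\lambda$.

- For an interval $I$ of length $l\ge1$, each of $\pm\mathbb I_I$ has intensity $\pi_l=\kappa e^{-l^\theta}$.
- For $v-u=m\ge1$, each of $\pm(\mathbb I_{\{u\}}-\mathbb I_{\{v\}})$ has intensity $\pi'_m=\sum_{l>m}(l-m)\pi_l$.

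A patch $\chi$ *covers* $t$ if $\chi(t)\ne0$. Choose $\kappa$ so that the patches covering 0 have total intensity $\ln2$. The choice of $\pi'_m$ ensures that
$$\sum_\chi\lambda(\chi)\chi(0)\chi(m)=0\qquad(m\ge1). \tag{6.6}$$

Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes of patches with intensity $\lambda$. Set $A_{i,t}=\chi(t)$ if exactly one point $\chi$ of $\Pi_i$, counted with multiplicity, covers $t$. Set $A_{i,t}=0$ otherwise. Let $A'_{i,t}$ be the indicator that no point of $\Pi_i$ covers $t$.

Under $\mathbb P_j$, given the Poisson processes, draw independent signs $\zeta_{i,t}$. Their means are $2\eta_iA_{i,t}$ for $i\ne j$ and $2\eta_jA'_{j,t}$ for $i=j$. Under $\mathbb P_0$, use the first rule for all $i$. Put $Z_t=\sum_i2^{-i-1}(1-\zeta_{i,t})$.

Since $\mathbb EA_{i,t}=0$ and $\mathbb EA'_{j,t}=1/2$, the sequence is stationary with marginal $f_j$ under $\mathbb P_j$.

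We also have $\mathbb EA_{i,0}A_{i,m}=0$. Indeed, the contribution of a single patch covering both times is a multiple of (6.6), and the contribution of two distinct patches vanishes by sign symmetry. So for $i\ne j$, the signs $\zeta_{i,0}$ and $\zeta_{i,m}$ are independent and fair. Only digit $j$ contributes to the dependence of $(Z_0,Z_m)$. The density of this pair is thus at most 4. Conditioning $h$ on digit $j$, whose two values each have probability at least $1/4$, gives
$$|\operatorname{Cov}(h(Z_0),h(Z_m))|\le16\,a_m\int h^2dG.$$
Condition (2.2) with a constant $\Lambda$ will therefore follow from the next step.

*Strong mixing.* Regard all the $\Pi_i$ as one Poisson process of pairs $(i,\chi)$, with intensity still denoted by $\lambda$. For square-integrable functionals $U,U'$ of a Poisson process, [19, Theorem 1.1] states that
$$\operatorname{Cov}(U,U')=\sum_{k\ge1}\frac1{k!}\langle\mathbb E\nabla^kU,\mathbb E\nabla^kU'\rangle_{\mathbb L^2(\lambda^{\otimes k})}, \tag{6.7}$$
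where $\nabla^k$ is the iterated difference obtained by adding $k$ points.

Let $\mathcal H^-\subset\mathbb L^2(\lambda)$ consist of the functions that depend only on $i$ and the restriction of $\chi$ to $(-\infty,0]$, and vanish when this restriction is zero. Define $\mathcal H^+$ in the same way with $[m,\infty)$. Let $\rho\le1$ be the supremum of $|\langle h,h'\rangle|$ over unit vectors of these two spaces.

Take $U$ and $U'$ to be the conditional probabilities, given the Poisson process, of a past event and a future event. The two events are conditionally independent, so their covariance is $\operatorname{Cov}(U,U')$. The kernels in (6.7) belong to $(\mathcal H^-)^{\otimes k}$ and $(\mathcal H^+)^{\otimes k}$, for which the corresponding supremum is $\rho^k\le\rho$. The Cauchy–Schwarz inequality and (6.7) give $a_m\le\rho$.

The spaces are orthogonal sums over $i$, so it suffices to bound $\rho$ for one digit. An interval of length $l$ is itself a patch. A unit vector therefore has modulus at most $\pi_l^{-1/2}$ at any patch whose restriction is such a signed interval. Summing over the patches that meet both half-lines,
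$$\rho\le2\sum_{l,l'\ge1}\frac{\pi_{l+l'+m-1}}{\sqrt{\pi_l\pi_{l'}}}+\frac2{\pi_1}\sum_{l,l'\ge1}\pi'_{l+l'+m-2}.$$
With $x=l+l'+m-1$, concavity gives $x^\theta-(l^\theta+l'^\theta)/2\ge(1-2^{-\theta})x^\theta$. Also $\pi'_l\le Ce^{-l^\theta/2}$. Hence $a_m\le\gamma e^{-cm^\theta}$, uniformly in $j$.

*Lower bound.* Adding the patch $\mathbb I_{[1,n]}$ to $\Pi_j$ turns $A_{j,t}$ into the original $A'_{j,t}$ for all $1\le t\le n$. It thus turns the law of the sample under $\mathbb P_0$ into its law under $\mathbb P_j$. This operation adds one to a Poisson variable $Y$ of mean $\pi_n$. By data processing and Jensen's inequality, the Kullback–Leibler divergence of the sample laws satisfies
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le\mathbb E\ln\frac{Y+1}{\pi_n}\le\ln\Big(1+\frac1{\pi_n}\Big)\le n^\theta+C.$$
Take $d=\lceil\exp(2(n^\theta+C+\ln2))\rceil$. By Fano's inequality, every estimator of $j\in\{1,\dots,d\}$ errs with probability at least $1/2$ for some $j$. Since $\|f_i-f_j\|_2^2\ge2\eta_d^2$ for distinct $i,j\le d$, the minimax MISE is at least $\eta_d^2/4\ge c'n^{-2s\theta}$. □

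**Proof of Theorem 5.4, part 2.** The first set consists of the laws $\mathcal N(0,v)^{\otimes\mathbb N}$ with $v>0$. The second consists of the laws $\bigotimes_j\mathcal N(t_j,1)$ for which $d^{-1}\sum_{j\le d}t_j^2$ has a finite positive limit. For independent observations $x$ and $y$, the limit of $d^{-1}\sum_{j\le d}x_jy_j$ is almost surely zero in the first case and positive in the second.

Fix $n$ and a small $\delta>0$. Let the coordinates of $(Z_t)$ be independent centred stationary Gaussian sequences with covariance $\mathbb I_{\{m=0\}}+\delta\,\mathbb I_{\{|m|<n\}}$. Their covariance operator is the identity plus an operator of norm at most $2n\delta\le1/2$. Linear statistics of disjoint sets of times thus have correlation at most $4n\delta$.

For jointly Gaussian families, the maximal correlation equals the maximal linear correlation [20]. Hence $a_m$ and $\rho_m$ are at most $4n\delta\,\mathbb I_{\{m<n\}}$. For $\delta$ small enough, $a_m\le b_m$ for all $m$ and (2.2) holds with $\Lambda\equiv2$. The marginal law belongs to the first set.

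Now draw the $t_j$ independently from $\mathcal N(0,\delta)$, and take $n$ independent observations from $\bigotimes_j\mathcal N(t_j,1)$. This law belongs to the second set almost surely. The resulting mixture is exactly the law of $(Z_1,\dots,Z_n)$ above, so the two worst-case errors of any test sum to at least 1. □
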